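\documentclass[12pt, a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}

\begin{document}

\title{A short proof of asymptotic normality for maximum likelihood estimators based on block maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The block maxima method estimates the extreme value index by fitting a generalized extreme value distribution to the maxima of consecutive blocks of observations. Dombry and Ferreira proved that, for an index larger than $-1/2$ and under a second order condition, the maximum likelihood estimator exists, is locally unique and is asymptotically normal with an explicit bias. We give a short proof of this theorem, and of the likelihood expansion behind it, under the same assumptions. The error of the extreme value approximation is treated as a fourth parameter in the log-likelihood of each observation, and one application of Cauchy's inequalities bounds all the derivatives needed. The theorem then follows from the law of large numbers and the central limit theorem for a single i.i.d.\ sequence. No quantile process, Brownian bridge approximation or differentiability in quadratic mean is used.
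\end{abstract}

\noindent {\bf Key words}: asymptotic normality, block maxima method, Cauchy's inequalities, coupling, extreme value index, maximum likelihood estimator.

\section{Introduction}

The Block Maxima (BM) method, which goes back to Gumbel \cite{G58}, is one of the standard tools of extreme value statistics. The data are cut into $k$ blocks of length $m$, and a Generalized Extreme Value (GEV) distribution is fitted to the $k$ maxima, often by the maximum likelihood estimator (MLE). Two features keep this procedure outside the textbook theory: the support of the GEV distribution moves with its parameters, and the maxima follow that distribution only in the limit $m\to\infty$.

For exact GEV samples, the information matrix was computed by Prescott and Walden \cite{PW80}, the moving support was studied by Smith \cite{S85}, and asymptotic normality for every index $\gamma_0>-1/2$ was proved by B\"ucher and Segers \cite{BS17}. For block maxima, consistency is due to Dombry \cite{D15} and asymptotic normality, with a bias caused by the misspecification, to Dombry and Ferreira \cite{DF19}. Their proof writes the likelihood as a functional of the empirical quantile process and uses the weighted approximation of this process by Brownian bridges obtained by Ferreira and de Haan \cite{FdH15}. Later work keeps this foundation. Padoan and Rizzelli \cite{PR22} use the expansions of \cite{DF19} for Bayesian inference. Carl, Padoan and Rizzelli \cite{CPR25} extend the quantile process approximation to time series and build their likelihood theory on it.

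In this paper we prove the main results of \cite{DF19} without sorting the sample. Each normalized maximum is written as an exact GEV variable plus an error, both being functions of one Gumbel variable $T_i$. In a suitable unit the error is $O(k^{-1/2})$, so it can be handled as a fourth local parameter beside shape, location and scale. As a function of these four parameters, the $i$-th log-likelihood ratio is holomorphic and bounded on a complex ball with radius of order $1/W(T_i)$, where $W$ is an explicit weight. Its derivatives of order $j$ are therefore $O(W(T_i)^j)$. The assumption $\gamma_0>-1/2$ gives $W(T_i)$ a moment of order larger than two. This one fact keeps the observations inside the support and makes the Taylor remainders negligible.

Several ingredients come from earlier work. The representation of block maxima through i.i.d.\ Fr\'echet variables is used, for order statistics, in \cite{FdH15} and \cite{DF19}. Coupling with a sample from the limit model, in place of quantile processes, was advocated by Bobbia, Dombry and Varron \cite{BDV21}. They apply it to the Hill, Weissman and probability weighted moment estimators by means of Lipschitz properties, which the GEV score lacks. Deducing asymptotic normality from the score and the Hessian is the classical scheme of Cram\'er \cite{C46}, and the use of concavity on growing balls is taken from \cite{DF19}. What we add is the four-parameter bound of Lemma~\ref{lem:cauchy}, which makes the coupling work for the likelihood. From extreme value theory we import only deterministic facts on regular variation, chiefly the standard inequality of Drees \cite{D98}, on which the earlier proof also relies.

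Section 2 gives the assumptions and the statements. Section 3 compares the two proofs, and Section 4 contains the complete argument.

\section{Asymptotic behaviour of MLE}

\subsection{Framework and notations}

For $1+\gamma x>0$, the GEV distribution function and its log-density are
\[
G_\gamma(x)=\exp\left(-(1+\gamma x)^{-1/\gamma}\right),\qquad
g_\gamma(x)=-(1+1/\gamma)\log(1+\gamma x)-(1+\gamma x)^{-1/\gamma},
\]
read by continuity at $\gamma=0$. We put $g_\gamma(x)=-\infty$ when $1+\gamma x\leq 0$. For $\theta=(\gamma,\mu,\sigma)$ with $\sigma>0$, let
\[
G(\theta,x)=G_\gamma\left(\frac{x-\mu}{\sigma}\right),\qquad
\ell(\theta,x)=g_\gamma\left(\frac{x-\mu}{\sigma}\right)-\log\sigma .
\]
Both functions are smooth in $(\theta,x)$ on the open set where $\ell$ is finite.

Let $(X_j)_{j\geq1}$ be i.i.d.\ with distribution function $F$. The block maxima and their log-likelihood are
\[
M_{i,m}=\max_{(i-1)m<j\leq im}X_j,\qquad L_{k,m}(\theta)=\sum_{i=1}^k\ell(\theta,M_{i,m}).
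\]
As in \cite{DF19}, an MLE is a point where $L_{k,m}$ is finite and its gradient vanishes. Let $V=(-1/\log F)^{\leftarrow}$ be the left-continuous inverse of $-1/\log F$. We work under the two assumptions of \cite{DF19}.
\begin{itemize}
\item Second order condition: there are $\gamma_0>-1/2$, $\rho\leq0$, a positive function $a$ and a function $A$ of constant sign tending to $0$ such that, for all $x>0$,
\begin{equation}\label{eq:2order}
\lim_{t\to\infty}\frac{1}{A(t)}\left(\frac{V(tx)-V(t)}{a(t)}-\frac{x^{\gamma_0}-1}{\gamma_0}\right)
=H_{\gamma_0,\rho}(x):=\int_1^x s^{\gamma_0-1}\int_1^s u^{\rho-1}\,du\,ds.
\end{equation}
The function $|A|$ is then regularly varying with index $\rho$ \cite[Theorem B.3.1]{dHF06}.
\item Growth of the blocks: as $n\to\infty$,
\begin{equation}\label{eq:blocksize}
k=k_n\to\infty,\qquad m=m_n\to\infty,\qquad \sqrt k\,A(m)\to\lambda\in\bbR.
\end{equation}
\end{itemize}
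The normalizing constants are $a_m=a(m)$ and $b_m=V(m)$. The phrase ``with high probability'' means with probability tending to one.

\subsection{Main results}

The three statements below are Proposition 2.1 and Theorems 2.1 and 2.2 of Dombry and Ferreira \cite{DF19}. Put $\theta_0=(\gamma_0,0,1)$ and, for $h\in\bbR^3$,
\[
\theta_n(h)=\left(\gamma_0+\frac{h_1}{\sqrt k},\ b_m+a_m\frac{h_2}{\sqrt k},\ a_m+a_m\frac{h_3}{\sqrt k}\right).
\]
The local log-likelihood is
\begin{equation}\label{eq:local}
\widetilde L_{k,m}(h)=L_{k,m}(\theta_n(h))
=\sum_{i=1}^k\ell\left(\theta_0+\frac{h}{\sqrt k},\frac{M_{i,m}-b_m}{a_m}\right)-k\log a_m .
\end{equation}
With $Q_{\gamma_0}$ the quantile function of $G_{\gamma_0}$, the information matrix and the bias vector are
\begin{align}
I_{\theta_0}&=-\int_0^1\frac{\partial^2\ell}{\partial\theta\,\partial\theta^\top}\left(\theta_0,Q_{\gamma_0}(s)\right)ds,\label{eq:info}\\
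b&=\int_0^1\frac{\partial^2\ell}{\partial x\,\partial\theta}\left(\theta_0,Q_{\gamma_0}(s)\right)H_{\gamma_0,\rho}\left(\frac1{-\log s}\right)ds.\label{eq:bias}
\end{align}
The proofs will show that these integrals converge and that $I_{\theta_0}$ is positive definite.

\begin{proposition}\label{prop:concave}
Suppose that \eqref{eq:2order} and \eqref{eq:blocksize} hold. Let $H_n=\{h\in\bbR^3:\|h\|\leq r_n\}$, where
\begin{equation}\label{eq:rn}
r_n\to\infty,\qquad r_n=O(k^\delta),\qquad 0<\delta<\min(1/2,\gamma_0+1/2).
\end{equation}
With high probability $\widetilde L_{k,m}$ is finite, smooth and strictly concave on $H_n$. Moreover,
\begin{equation}\label{eq:hessian}
\sup_{h\in H_n}\left\|\nabla^2\widetilde L_{k,m}(h)+I_{\theta_0}\right\|=o_P(1).
\end{equation}
\end{proposition}

\begin{theorem}\label{theo1}
Suppose that \eqref{eq:2order} and \eqref{eq:blocksize} hold. Then
\begin{equation}\label{eq:score}
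\widetilde G_{k,m}:=\frac1{\sqrt k}\sum_{i=1}^k\frac{\partial\ell}{\partial\theta}\left(\theta_0,\frac{M_{i,m}-b_m}{a_m}\right)
\stackrel{d}\longrightarrow\mathcal N(\lambda b,I_{\theta_0}),
\end{equation}
and, uniformly for $h$ in any compact set,
\begin{align}
\widetilde L_{k,m}(h)&=\widetilde L_{k,m}(0)+h^\top\widetilde G_{k,m}-\tfrac12h^\top I_{\theta_0}h+o_P(1),\label{eq:exp0}\\
\nabla\widetilde L_{k,m}(h)&=\widetilde G_{k,m}-I_{\theta_0}h+o_P(1).\label{eq:exp1}
\end{align}
\end{theorem}

\begin{theorem}\label{theo2}
Suppose that \eqref{eq:2order} and \eqref{eq:blocksize} hold.
\begin{enumerate}
\item[(a)] There is a sequence $\widehat\theta_n=(\widehat\gamma_n,\widehat\mu_n,\widehat\sigma_n)$ which is an MLE with high probability and satisfies
\[
\sqrt k\left(\widehat\gamma_n-\gamma_0,\ \frac{\widehat\mu_n-b_m}{a_m},\ \frac{\widehat\sigma_n}{a_m}-1\right)
\stackrel{d}\longrightarrow\mathcal N\left(\lambda I_{\theta_0}^{-1}b,\ I_{\theta_0}^{-1}\right).
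\]
\item[(b)] Let $H_n$ be as in Proposition~\ref{prop:concave}. If each of two sequences $\widehat\theta_n^1$ and $\widehat\theta_n^2$ is, with high probability, an MLE lying in $\theta_n(H_n)$, then $\bbP[\widehat\theta_n^1=\widehat\theta_n^2]\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}
As in \cite{DF19}, the sequence in (a) is the root of the score equations located near $(\gamma_0,b_m,a_m)$. Global maximization of the likelihood is a separate question, treated in \cite{CPR25}.
\end{remark}

\section{Comparison of proofs: quantile process vs coupling}

We list the steps of the proof in \cite{DF19} together with what replaces them here.

\subsubsection*{(i) Derivatives and support}
In \cite{DF19}, the partial derivatives of $\ell$ up to order three are bounded by explicit computation, through three lemmas and a computer algebra check. A separate proposition, based on linear bounds for uniform order statistics, keeps the sample inside the support. Here Lemma~\ref{lem:cauchy} and a union bound do both tasks, and no derivative of $\ell$ is ever computed.

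\subsubsection*{(ii) Mean and variance of the score}
In \cite{DF19}, these come from differentiability in quadratic mean, whose proof needs a special argument when $-1/2<\gamma_0\leq-1/3$. Here they follow by differentiating the distribution function, the boundary terms being controlled by the same Lemma~\ref{lem:cauchy}. All values $\gamma_0>-1/2$ are treated together.

\subsubsection*{(iii) Limit theorems}
In \cite{DF19}, the Hessian and the score are split into four and seven terms, which are estimated with the help of the Brownian bridge approximation of \cite{FdH15}. The argmax theorem and a tightness argument then give the result for the MLE. Here the Hessian and the score are sums of i.i.d.\ terms, up to remainders bounded by the single quantity $R_n$ in \eqref{eq:Rn}, and the conclusion follows from Slutsky's lemma.

\section{Main proofs}

Fix $\delta$ and $r_n$ as in \eqref{eq:rn}; for the statements that do not involve them, any admissible choice will do. Put $p=1/(1/2-\delta)$ and $\gamma_-=\max(0,-\gamma_0)$. Condition \eqref{eq:rn} gives $\gamma_-<1/p<1/2$, and we fix $\varepsilon>0$ with
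\[
\gamma_-+\varepsilon<1/p.
\]
The letter $C$ denotes constants that may change from line to line and do not depend on $t$, $z$, $h$ or $n$.

\subsection{Regularity of the GEV model}

Let $T$ be a standard Gumbel variable, with density $\varphi(t)=e^{-t}\exp(-e^{-t})$. Put $q_\gamma(t)=\int_0^te^{\gamma s}ds$ and $q=q_{\gamma_0}$. For all real $\gamma$ and $t$ we have $1+\gamma q_\gamma(t)=e^{\gamma t}>0$ and
\begin{equation}\label{eq:gumbel}
G_\gamma(q_\gamma(t))=\exp(-e^{-t}),\qquad g_\gamma(q_\gamma(t))=-(1+\gamma)t-e^{-t}.
\end{equation}
In particular $q(T)$ has distribution $G_{\gamma_0}$. We use the two weights
\[
\omega(t)=(1+e^{\gamma_0t})\left(e^{\varepsilon t}+e^{(\rho-1)t}\right),\qquad
W(t)=(1+e^{-t})\,e^{-\gamma_0t}\,\omega(t).
\]
The first is the unit in which the error of the GEV approximation will be measured. Considering $t\geq0$ and $t<0$ separately, we see that $W\geq1$ and
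\begin{equation}\label{eq:weights}
(1+t^2)(1+e^{\gamma_0t})(1+e^{\rho t})\leq C\omega(t),\qquad 1+|t|\leq CW(t).
\end{equation}
Hence $|q(t)|\leq|t|(1+e^{\gamma_0t})\leq C\omega(t)$. As $t\to+\infty$ we have $W(t)=O(e^{(\gamma_-+\varepsilon)t})$, and as $t\to-\infty$ the growth of $W$ is at most exponential. Thus $W^p\varphi$ decays at least exponentially at both ends, and
\begin{equation}\label{eq:moment}
\bbE\left[W(T)^p\right]<\infty,\qquad \lim_{t\to\pm\infty}W(t)^2\varphi(t)=0.
\end{equation}

For $z=(u,v)\in\bbR^3\times\bbR$, we perturb both the parameter and the observation, and set
\[
f_t(z)=\ell\left(\theta_0+u,\ q(t)+v\omega(t)\right),\qquad
\Phi_t(z)=G\left(\theta_0+u,\ q(t)+v\omega(t)\right).
\]
We write $D^j$ for the array of partial derivatives of order $j$ in $z$, and $\partial_u$, $\partial_u^2$ for the gradient and the Hessian in $u$.

\begin{lemma}\label{lem:cauchy}
There are $c,C>0$ such that, for all $t\in\bbR$ and $\|z\|\leq c/W(t)$, the value $f_t(z)$ is finite and
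\[
\|D^jf_t(z)\|\leq CW(t)^j,\qquad \|D^j\Phi_t(z)\|\leq CW(t)^j\varphi(t),\qquad j=1,2,3.
\]
\end{lemma}

\begin{proof}
Let $z=(u,v)$ range over the \emph{complex} ball $B_t=\{z\in\bbC^4:\|z\|<3c/W(t)\}$. By \eqref{eq:weights}, for $c$ small enough we have $(1+|t|)\|z\|\leq1/2$ on $B_t$, for all $t$. Put $(\gamma,\mu,\sigma)=\theta_0+u$ and $x=q(t)+v\omega(t)$, so that $|\sigma-1|$, $|\gamma-\gamma_0|$ and $|u_1t|$ are at most $1/2$. Define $y$ by
\[
\frac{x-\mu}{\sigma}=q_\gamma(t)+e^{\gamma t}y,
\]
that is,
\[
y=e^{-\gamma t}\left(\frac{v\omega(t)-u_2-u_3q(t)}{\sigma}-\int_0^te^{\gamma_0s}\left(e^{u_1s}-1\right)ds\right).
\]
Since $|e^w-1|\leq2|w|$ for $|w|\leq1$, the integral has modulus at most $2|u_1|t^2(1+e^{\gamma_0t})$. Also $|e^{-\gamma t}|\leq2e^{-\gamma_0t}$. By \eqref{eq:weights} it follows that
\[
|y|\leq C\|z\|e^{-\gamma_0t}\omega(t)\leq\frac{3Cc}{1+e^{-t}},
\]
with $C$ independent of $c$. We now fix $c$ so small that $|\gamma y|\leq1/2$ and $2|y|\leq1/(1+e^{-t})$ on $B_t$, for all $t$. The functions
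\[
\tau=\int_0^1\frac{y\,ds}{1+s\gamma y},\qquad \Delta=e^{-t}\left(e^{-\tau}-1\right)
\]
are then holomorphic on $B_t$ and satisfy
\[
|\tau|\leq2|y|\leq\frac1{1+e^{-t}},\qquad |\Delta|\leq2e^{-t}|\tau|\leq2\min(1,e^{-t}).
\]

For real $z$ we have $\tau=\gamma^{-1}\log(1+\gamma y)$, or $\tau=y$ if $\gamma=0$. Thus $y=q_\gamma(\tau)$ and
\[
\frac{x-\mu}{\sigma}=q_\gamma(t)+e^{\gamma t}q_\gamma(\tau)=q_\gamma(t+\tau).
\]
By \eqref{eq:gumbel}, $f_t(z)$ is finite and
\begin{align*}
f_t(z)-f_t(0)&=-\log\sigma-u_1t-(1+\gamma)\tau-\Delta,\\
\Phi_t(z)-\Phi_t(0)&=\exp(-e^{-t})\left(e^{-\Delta}-1\right).
\end{align*}
The right-hand sides are holomorphic on all of $B_t$, where they are bounded by $C$ and $C\varphi(t)$ respectively. If $\|z\|\leq c/W(t)$, the closed polydisc with centre $z$ and radius $c/(2W(t))$ lies in $B_t$. Cauchy's inequalities on this polydisc give the result.
\end{proof}

The substitution $s=\exp(-e^{-t})$ in \eqref{eq:info} gives $I_{\theta_0}=-\bbE[\partial_u^2f_T(0)]$. This expectation exists by Lemma~\ref{lem:cauchy} and \eqref{eq:moment}.

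\begin{lemma}\label{lem:info}
The vector $\partial_uf_T(0)$ has mean zero and covariance matrix $I_{\theta_0}$, and this matrix is positive definite.
\end{lemma}

\begin{proof}
Fix $t_1<t_2$. For $u$ near $0$, $\ell(\theta_0+u,\cdot)$ is finite on $[q(t_1),q(t_2)]$ and
\[
\int_{q(t_1)}^{q(t_2)}e^{\ell(\theta_0+u,x)}dx=\Phi_{t_2}(u,0)-\Phi_{t_1}(u,0).
\]
The integrand is smooth and the interval is compact. Differentiating once and twice at $u=0$, and substituting $x=q(t)$, we get
\begin{align}
\int_{t_1}^{t_2}\partial_uf_t(0)\,\varphi(t)\,dt&=\partial_u\Phi_{t_2}(0)-\partial_u\Phi_{t_1}(0),\label{eq:first}\\
\int_{t_1}^{t_2}\left(\partial_u^2f_t(0)+\partial_uf_t(0)\,\partial_uf_t(0)^\top\right)\varphi(t)\,dt&=\partial_u^2\Phi_{t_2}(0)-\partial_u^2\Phi_{t_1}(0).\nonumber
\end{align}
By Lemma~\ref{lem:cauchy}, the integrands and the boundary terms are bounded by $CW^2\varphi$. Letting $t_1\to-\infty$ and $t_2\to+\infty$ and using \eqref{eq:moment}, we obtain the mean and the covariance.

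Suppose that $\alpha^\top I_{\theta_0}\alpha=0$ for some $\alpha\in\bbR^3$. Then $\alpha^\top\partial_uf_T(0)=0$ almost surely, and \eqref{eq:first} with $t_1\to-\infty$ gives $\alpha^\top\partial_u\Phi_t(0)=0$ for all $t$. Differentiate the identity $G(\theta,\mu+\sigma q_\gamma(t))=\exp(-e^{-t})$ at $\theta_0$ in the direction $\alpha$. Since $\partial G/\partial x>0$, we find
\[
\alpha_2+\int_0^t(\alpha_1s+\alpha_3)e^{\gamma_0s}ds=0\qquad\text{for all }t,
\]
which forces $\alpha=0$.
\end{proof}

\subsection{The coupling associated to BM}

We use the inequality of Drees \cite{D98}; see \cite[Theorem B.3.10]{dHF06}, and \cite[Lemma 4.2]{FdH15} for the present form. Under \eqref{eq:2order}, there are functions $A_0\sim A$ and $a_0=a\,(1+o(A))$ and, for our fixed $\varepsilon$, a number $m_0>0$ such that
\begin{equation}\label{eq:drees}
\left|\frac1{A_0(m)}\left(\frac{V(mx)-V(m)}{a_0(m)}-\frac{x^{\gamma_0}-1}{\gamma_0}\right)-H_{\gamma_0,\rho}(x)\right|
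\leq x^{\gamma_0+\rho}\max(x^\varepsilon,x^{-\varepsilon})
\end{equation}
whenever $m>m_0$ and $mx>m_0$.

Let $T_1,T_2,\ldots$ be independent copies of $T$. By the definition of $V$,
\[
\bbP\left[V(me^T)\leq x\right]=\bbP\left[me^T\leq-1/\log F(x)\right]=F^m(x).
\]
Proposition~\ref{prop:concave} and Theorem~\ref{theo1} involve only the law of $(M_{1,m},\ldots,M_{k,m})$ for each $n$. In proving them we may therefore assume that $M_{i,m}=V(me^{T_i})$.

\begin{lemma}\label{lem:coupling}
There are measurable functions $\xi_n:\bbR\to\bbR$ such that $|\xi_n|\leq C$ for all large $n$,
\[
\lim_{n\to\infty}\xi_n(t)=\xi(t):=\lambda H_{\gamma_0,\rho}(e^t)/\omega(t)\qquad\text{for all }t\in\bbR,
\]
and, with high probability,
\begin{equation}\label{eq:coupling}
\frac{M_{i,m}-b_m}{a_m}=q(T_i)+\frac{\xi_n(T_i)}{\sqrt k}\,\omega(T_i)\qquad\text{for all }i\leq k.
\end{equation}
\end{lemma}

\begin{proof}
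Define
\[
\xi_n(t)=\frac{\sqrt k}{\omega(t)}\left(\frac{V(me^t)-b_m}{a_m}-q(t)\right)1_{\{me^t>m_0\}}.
\]
Pointwise convergence follows from \eqref{eq:2order} and \eqref{eq:blocksize}. From \eqref{eq:drees} and $a_0(m)/a_m=1+o(A(m))$ we get, for large $n$,
\[
\omega(t)|\xi_n(t)|\leq C\sqrt k\,|A(m)|\left(|q(t)|+|H_{\gamma_0,\rho}(e^t)|+e^{(\gamma_0+\rho)t+\varepsilon|t|}\right).
\]
Here $\sqrt k|A(m)|$ is bounded, $|q|\leq C\omega$, and the last term is at most $\omega(t)$ because $\rho\leq0$ and $\varepsilon<1$. Moreover, by \eqref{eq:weights},
\[
|H_{\gamma_0,\rho}(e^t)|=\left|\int_0^te^{\gamma_0s}q_\rho(s)\,ds\right|\leq t^2(1+e^{\gamma_0t})(1+e^{\rho t})\leq C\omega(t).
\]
Hence $|\xi_n|\leq C$. Finally, \eqref{eq:coupling} holds unless $me^{T_i}\leq m_0$ for some $i\leq k$, an event of probability at most $ke^{-m/m_0}$. This tends to $0$ since, by regular variation, $k=O(A(m)^{-2})=O(m^{1-2\rho})$.
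\end{proof}

\subsection{Proofs of Proposition~\ref{prop:concave}, Theorems~\ref{theo1} and~\ref{theo2}}

Write $W_i=W(T_i)$. By \eqref{eq:moment}, for every $\eta>0$,
\[
\bbP\Big[\max_{i\leq k}W_i>\eta k^{1/p}\Big]\leq k\,\bbP\left[W_1^p>\eta^pk\right]\leq\eta^{-p}\,\bbE\left[W_1^p1_{\{W_1^p>\eta^pk\}}\right]\to0.
\]
Thus $\max_{i\leq k}W_i=o_P(k^{1/p})$. Since $\bbE[W_1^2]<\infty$, it follows that
\begin{equation}\label{eq:Rn}
R_n:=\frac1{k^{1+1/p}}\sum_{i=1}^kW_i^3\leq\frac{\max_{i\leq k}W_i}{k^{1/p}}\cdot\frac1k\sum_{i=1}^kW_i^2=o_P(1).
\end{equation}
Put $z_i(h)=(h,\xi_n(T_i))/\sqrt k\in\bbR^4$. For large $n$ and all $h\in H_n$ we have $\|z_i(h)\|\leq Ck^{\delta-1/2}=Ck^{-1/p}$. Therefore the event
\[
\Omega_n=\left\{\text{\eqref{eq:coupling} holds, and }\|z_i(h)\|\leq c/W_i\text{ for all }i\leq k\text{ and }h\in H_n\right\}
\]
has probability tending to one. On $\Omega_n$, Equation \eqref{eq:local} becomes
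\begin{equation}\label{eq:sum}
\widetilde L_{k,m}(h)=\sum_{i=1}^kf_{T_i}(z_i(h))-k\log a_m,
\end{equation}
and, for $h\in H_n$, Lemma~\ref{lem:cauchy} applies to $f_{T_i}$ along the whole segment from $0$ to $z_i(h)$.

\begin{proof}[Proof of Proposition~\ref{prop:concave}]
On $\Omega_n$, the sum \eqref{eq:sum} is finite, hence smooth, on $H_n$. By the mean value inequality and Lemma~\ref{lem:cauchy} with $j=3$, uniformly for $h\in H_n$,
\[
\nabla^2\widetilde L_{k,m}(h)=\frac1k\sum_{i=1}^k\partial_u^2f_{T_i}(z_i(h))=\frac1k\sum_{i=1}^k\partial_u^2f_{T_i}(0)+O(R_n).
\]
The last average tends to $-I_{\theta_0}$ by the law of large numbers, which proves \eqref{eq:hessian}. Strict concavity follows because $I_{\theta_0}$ is positive definite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo1}]
Since $\widetilde G_{k,m}=\nabla\widetilde L_{k,m}(0)$ and $r_n\to\infty$, the expansions \eqref{eq:exp0} and \eqref{eq:exp1} follow from \eqref{eq:hessian} by Taylor's formula. To prove \eqref{eq:score}, we expand each term $\partial_uf_{T_i}(z_i(0))$ in the variable $v$. On $\Omega_n$ this gives
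\[
\widetilde G_{k,m}=\frac1{\sqrt k}\sum_{i=1}^k\partial_uf_{T_i}(0)
+\frac1k\sum_{i=1}^k\xi_n(T_i)\,\partial_v\partial_uf_{T_i}(0)
+O\left(\frac1{k^{3/2}}\sum_{i=1}^kW_i^3\right).
\]
The remainder is $O(R_n)$ because $p>2$. The first term converges in distribution to $\mathcal N(0,I_{\theta_0})$ by Lemma~\ref{lem:info} and the central limit theorem. In the second term, replacing $\xi_n$ by $\xi$ causes an error whose expected norm is at most
\[
C\,\bbE\left[|\xi_n(T)-\xi(T)|\,W(T)^2\right],
\]
and this tends to $0$ by Lemma~\ref{lem:coupling} and dominated convergence. As $\xi$ is bounded, the law of large numbers shows that the second term converges in probability to
\[
\bbE\left[\xi(T)\,\partial_v\partial_uf_T(0)\right]
=\lambda\,\bbE\left[H_{\gamma_0,\rho}(e^T)\,\frac{\partial^2\ell}{\partial x\,\partial\theta}(\theta_0,q(T))\right]=\lambda b.
\]
The last equality is the substitution $s=\exp(-e^{-t})$ in \eqref{eq:bias}.
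\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo2}]
We use only Proposition~\ref{prop:concave} and \eqref{eq:score}, so we can return to the original observations. Let $2\kappa>0$ be the smallest eigenvalue of $I_{\theta_0}$. Let $E_n$ be the event that $\widetilde L_{k,m}$ is finite on $H_n$, that all eigenvalues of $-\nabla^2\widetilde L_{k,m}$ are at least $\kappa$ there, and that $\|\widetilde G_{k,m}\|<\kappa r_n$. Then $\bbP[E_n]\to1$. On $E_n$, for $h\in H_n$,
\begin{equation}\label{eq:J}
\nabla\widetilde L_{k,m}(h)=\widetilde G_{k,m}-J_n(h)h,\qquad\text{where } J_n(h)=-\int_0^1\nabla^2\widetilde L_{k,m}(sh)\,ds.
\end{equation}
If $\|h\|=r_n$, then $h^\top\nabla\widetilde L_{k,m}(h)\leq r_n\|\widetilde G_{k,m}\|-\kappa r_n^2<0$. The maximum of $\widetilde L_{k,m}$ over $H_n$ is therefore attained at an interior point $\widehat h_n$. By strict concavity, $\widehat h_n$ is the only critical point in $H_n$. It is measurable, being the unique maximizer of a continuous random function on a compact set.

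Set $\widehat h_n=0$ outside $E_n$, and $\widehat\theta_n=\theta_n(\widehat h_n)$. Since $\theta_n$ is an invertible affine map, on $E_n$ the point $\widehat\theta_n$ is the unique MLE in $\theta_n(H_n)$. This proves (b) and the existence claim in (a). Finally, \eqref{eq:J} and \eqref{eq:hessian} give, on $E_n$,
\[
\widehat h_n=J_n(\widehat h_n)^{-1}\widetilde G_{k,m}=\left(I_{\theta_0}^{-1}+o_P(1)\right)\widetilde G_{k,m}.
\]
By \eqref{eq:score} and Slutsky's lemma, $\widehat h_n$ converges in distribution to $\mathcal N(\lambda I_{\theta_0}^{-1}b,I_{\theta_0}^{-1})$. This is the limit stated in (a).
\end{proof}

\end{document}
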